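# The Competition Complexity of Bundling under Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one additive bidder whose values for $m$ items have regular marginals and are $t$-wise independent. Let $\mathrm{REV}$ be the optimal revenue from this bidder, and let $\mathrm{BSPA}_k$ be the revenue of a second-price auction for the grand bundle among $k$ independent such bidders. For fully independent items, Huang (2026) proved $\mathrm{REV}\le\mathrm{BSPA}_2$. We determine how much independence a guarantee of this kind needs.

For $4\le t\le m$, we prove that the least $k$ guaranteeing $\mathrm{REV}\le\mathrm{BSPA}_k$ is
$$\Theta\big(\log(2m/t)\big).$$
Constant competition therefore suffices only when $t=\Omega(m)$. The lower bound holds even if the seller knows the prior and runs the better of the optimal bundle auction and the optimal separate auctions. When $t/m$ is below a small constant, $\mathrm{REV}$ can also exceed $\frac76\mathrm{BSPA}_2$.

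For $t\in\{2,3\}$, the least such $k$ is $m^{\Theta(1)}$. In particular, the second-price auction needs $\Omega((m/\log m)^{1/4})$ bidders for some three-wise independent values that are uniform on $[0,1]$.

## 1 Introduction

The optimal way to sell one item to one bidder is to post a price [Mye81]. With several items, optimal mechanisms are far more complicated, and much of the literature asks what it takes for a simple auction to replace them. One answer is more bidders. For a single regular item, Bulow and Klemperer [BK96] showed that the second-price auction needs only one extra bidder to match the optimal auction. The number of extra bidders that an auction format needs is its *competition complexity* [EFF+17].

For one additive bidder with $m$ independent regular items, separate selling has competition complexity $\Theta(\log m)$ [FFR18, BW19]. Huang [Hua26] recently showed that bundling does much better. A second-price auction for the grand bundle between two bidders matches the optimal one-bidder mechanism, whatever the number of items. This answered a question of Beyhaghi, Cai, Feng, Li, and Weinberg [BCF+25].

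The number of bidders in Huang's theorem cannot be lowered, so any improvement must come from its hypotheses. Huang shows that regularity cannot be dropped. The other hypothesis, mutual independence of all $m$ values, looks stronger than necessary. Analyses of bundling usually rely on a few moments of the total value and on the rarity of two simultaneous large values. Both survive if only every few items are independent. It is natural to expect that $t$-wise independence, for some constant $t$, gives constant competition.

We show that this expectation is false, and we find the tradeoff between independence and competition. Even when every $m^{0.99}$ items are independent, bundling needs $\Theta(\log m)$ bidders.

### 1.1 Our Results

Let $D$ be the joint distribution of a bidder's $m$ nonnegative item values, and let $\mathrm{REV}(D)$ be the optimal revenue from one bidder. With $k$ independent bidders, $\mathrm{BSPA}_k(D)$ is the revenue of the reserve-free second-price auction for the grand bundle. The optimal auction for the grand bundle earns $\mathrm{BREV}_k(D)$, and the optimal separate auctions earn $\mathrm{SREV}_k(D)$.

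Let $\kappa(m,t)$ be the least $k\ge2$ such that $\mathrm{REV}(D)\le\mathrm{BSPA}_k(D)$ for every $t$-wise independent $D$ on $m$ items with regular marginals. Huang's theorem states that $\kappa(m,m)=2$.

**Four-Wise Independence and Beyond.** Our main result determines $\kappa(m,t)$ up to universal constant factors.

**Theorem 1.1 (Tight competition).** *For all $4\le t\le m$, we have $\kappa(m,t)=\Theta(\log(2m/t))$.*

The lower bound does not come from a badly behaved total value or from the lack of a reserve price. In our instances, the dependence is invisible to every auction for the grand bundle.

**Theorem 1.2 (Lower bounds).** *For every $\varepsilon>0$ there is $c>0$ such that the following holds whenever $2\le t\le cm$. There are $t$-wise independent distributions $D_1,D_2$ on $m$ items, with bounded regular marginals, such that*

*(a) $\max\{\mathrm{SREV}_k(D_1),\mathrm{BREV}_k(D_1)\}<\mathrm{REV}(D_1)$ for every $1\le k\le(\frac16-\varepsilon)\log(m/t)$;*

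*(b) $\mathrm{REV}(D_2)>\frac76\,\mathrm{BSPA}_2(D_2)$.*

*In both instances, the total value has the same law as it would under full independence.*

The revenue gap in part (a) is a vanishing fraction of the optimum. Part (b) shows that with two bidders the loss can be a constant fraction.

**Pairwise and Three-Wise Independence.** The restriction $t\ge4$ in Theorem 1.1 is necessary. Just below it, the required competition is exponentially larger.

**Theorem 1.3 (Polynomial competition).** *For $t\in\{2,3\}$,*
$$\Omega\big((m/\log m)^{1/4}\big)\le\kappa(m,t)\le O(m^4\log^2m).$$
*For even $m$, the lower bound holds with every marginal uniform on $[0,1]$.*

### 1.2 Our Techniques

**Withholding items to verify a report.** Limited independence allows the set of a bidder's low-valued items to come from a short list. We add one heavy-tailed item and use a different list for each level of its value. The seller offers all items except a listed set, at a price that depends on the list.

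A truthful bidder gives up items that are nearly worthless to her. A bidder who understates her level must give up items of average value. The seller can thus collect nearly the whole value of the heavy-tailed item, up to a cap that is polynomial in $m/t$ times its monopoly revenue. The mean of this item is $\Omega(\log(m/t))$ times its monopoly revenue, whereas $k$ bidders raise that revenue by a factor of at most $k$.

**Limiting the power of withholding.** For the upper bound, we follow Huang in studying payment plus withheld value. His proof resamples one coordinate at a time, which can leave the support of a dependent distribution. Instead, we let a bidder with a very high value imitate another type in the support, whose quantile for that item is $K$ times larger.

Under $t$-wise independence, any pattern involving a small multiple of $t$ items in expectation has nearly its independent law. The imitated type can therefore be chosen to share the bidder's other extreme values. Regularity keeps the remaining values within a factor $K=O((m/t)^2)$ of each other. Withholding then deters at most $K$ times what it costs, which limits the seller's gain to a factor $O(\log K)$ on the tail.

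**The role of the fourth moment.** Competition pays for this gain only if the total value exceeds its truncated mean often enough. Four-wise independence guarantees this. Under three-wise independence, the variance can be carried by very rare types, and the total can sit just below its mean with high probability. A second-price auction then gains little until two unusual bidders arrive together.

### 1.3 Related Work

Multi-item competition complexity was introduced in [EFF+17], and its order of growth for separate second-price auctions was settled in [FFR18, BW19, DRWX24]. The results on bundling in [FFR18, BCF+25, Hua26] assume mutually independent items. The closest lower bound to Theorem 1.2(a) is [Hua26, Theorem 1.4], which gives $\Omega(\log m)$ for independent but irregular items. We know of no earlier bound on the competition complexity of bundling under limited independence.

With arbitrary correlation, simple mechanisms can lose an unbounded factor [BCKW15, HN19]. Those constructions give each type in a well-separated family its own option, and our menus use the same idea. Limited independence across *bidders* is studied in [CGLW21, GW24]. In particular, Gravin and Wang [GW24] find a threshold between pairwise and three-wise independence for the robustness of Myerson's auction.

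We also use several standard ideas:

- small sample spaces obtained from linear constraints [KM94];
- truncated inclusion–exclusion [EGL+98];
- the fourth moment method [Ber97];
- the separation of core and tail values [LY13];
- incentive constraints applied along a favorite item [CDW16].

## 2 Preliminaries

An additive bidder has nonnegative values $V=(V_1,\dots,V_m)\sim D$. Write $V(A):=\sum_{j\in A}V_j$ and $S:=V([m])$. We call $D$ *$t$-wise independent* if every $t$ coordinates are mutually independent. Different bidders are always independent. Logarithms are natural.

A mechanism is a closed menu of options $(x,p)\in[0,1]^m\times[0,\infty)$ containing $(0,0)$. Type $v$ selects an option $(x(v),p(v))$ maximizing $v\cdot x-p$, with ties broken in the seller's favor. The supremum of $\mathbb E[p(V)]$ over menus is $\mathrm{REV}(D)$.

**Revenue Benchmarks.** For a scalar value $X$, let $\mathrm{REV}_k(X)$ be the optimal single-item revenue from $k$ independent bidders. The *monopoly revenue* is $\mathrm{REV}_1(X)=\sup_zz\Pr[X\ge z]$. Thus $\mathrm{SREV}_k(D)=\sum_j\mathrm{REV}_k(V_j)$ and $\mathrm{BSPA}_k(D)\le\mathrm{BREV}_k(D)=\mathrm{REV}_k(S)$. The next bound rests on the marginal-mechanism lemma of [BILW20].

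**Lemma 2.1 ([Hua26, Lemma 6.1]).** *If $X$ and $Y$ are independent and nonnegative, and $Y_1,\dots,Y_k$ are independent copies of $Y$, then*
$$\mathrm{REV}_k(X+Y)\le k\,\mathrm{REV}_1(X)+\mathbb E\big[\max_iY_i\big].$$

The last term is at most $\mathbb EY+\sqrt{k\operatorname{Var}Y}$.

**Regularity.** For $0<q<1$, put $v_j(q):=\sup\{z:\Pr[V_j\ge z]\ge q\}$. Item $j$ is *regular* if $qv_j(q)$ is concave. In that case $v_j$ is continuous, and $s\mapsto v_j(1/s)$ is concave on $(1,\infty)$. By randomizing independently within atoms, we may write $V_j=v_j(U_j)$, where the quantiles $U_j$ are uniform on $(0,1)$ and $t$-wise independent whenever $D$ is.

**Small Supports.** Taking a basic feasible solution of a linear system gives the following fact.

**Lemma 2.2 ([KM94]).** *Fix a distribution on a finite set and $N$ functions on that set, one of which is the constant $1$. Some distribution on at most $N$ points of the original support gives all $N$ functions the same expectations.*

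We use Hoeffding's inequality in its usual form. A sum of $n$ terms in $[0,1]$, independent or sampled without replacement, deviates from its mean by $\Delta$ in a given direction with probability at most $e^{-2\Delta^2/n}$.

## 3 Lower Bounds under Limited Independence

In this section, we prove Theorem 1.2. We first show how a large group of items lets the seller collect the value of one further item. We then choose the marginals.

### 3.1 The Withholding Framework

Let $F$ be a distribution on $[0,1]$ with mean $\nu$. For $0<\alpha<1$, write $F=\alpha F_0+(1-\alpha)F_1$, where $F_0$ is the lowest $\alpha$ fraction of $F$. Let $\nu_0$ be the mean of $F_0$.

Among $n$ items with law $F$, giving up the low ones costs the bidder about $n\alpha\nu_0$. Giving up an unrelated set of the same size costs about $n\alpha\nu$. The seller can use this difference to enforce a price.

**Lemma 3.1.** *Let $1\le t\le n$ and $\Delta:=\sqrt{2nt\log(en/t)}$. Let $Y$ be a random variable with*
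$$0\le Y<n\alpha(\nu-\nu_0)-3\Delta.\tag{1}$$
*There is a $t$-wise independent $D$ on $n+1$ items, with $n$ marginals equal to $F$ and one equal to the law of $Y$, such that*
$$\mathrm{REV}(D)\ge n(\nu-\alpha\nu_0)+\mathbb EY-\Delta-3.$$
*Its total value has the same law as under full independence.*

*Proof.* Put $\Lambda:=(en/t)^t$, so that $\Lambda\ge en$ and $e^{-2\Delta^2/n}=\Lambda^{-4}$. Start with a random subset of $[n]$ that contains each element independently with probability $\alpha$. Apply Lemma 2.2, preserving the law of its size and the probability that it contains each set of at most $t$ elements. We obtain a random set $A_0$ with at most $2\Lambda$ possible values, binomial size, and $t$-wise independent membership indicators.

*The distribution.* Take permutations $\pi_0,\dots,\pi_{n-1}$ of $[n]$, to be fixed below. Draw $Y$ as the value of item $n+1$, and call $i:=\lfloor Y\rfloor$ its *level*. Draw $A_0$ independently and put $A:=\pi_i(A_0)$. Given $A$, draw the values in $A$ from $F_0$ and those in $[n]\setminus A$ from $F_1$, all independently.

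Conditional on $Y$, any $t$ of the first $n$ values are independent with law $F$. Hence $D$ is $t$-wise independent. Moreover, $|A|$ is binomial. Conditional on $Y$, the unordered collection of pairs $(\mathbf 1_{j\in A},V_j)$ therefore has the law of $n$ independent pairs. This proves the claim about the total.

*The menu.* Put $P:=n(\nu-\alpha\nu_0)-\Delta$, which is positive by (1). Consider each level $i'$ and each possible value $A'$ of $\pi_{i'}(A_0)$ with $|A'|\ge\alpha n-\Delta$. Offer all items outside $A'$, including item $n+1$, at price $P+i'$.

Call a draw of level $i$ *good* if
$$|A|\ge\alpha n-\Delta,\qquad V([n]\setminus A)\ge P,\qquad V(A)\le n\alpha\nu_0+\Delta,$$
and every set $A'$ offered at another level satisfies $V(A')\ge n\alpha\nu-2\Delta$.

Each displayed condition fails with probability at most $\Lambda^{-4}$. For the last condition, choose the permutations independently and uniformly. Conditional on level $i$, the draw is independent of $\pi_{i'}$ for $i'\ne i$. The value of each set $A'$ at level $i'$ is then distributed as a sum of $|A'|$ independent draws from $F$. It falls below $\nu|A'|-\Delta$ with probability at most $\Lambda^{-4}$.

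The total failure probability is at most $(3+2n\Lambda)\Lambda^{-4}\le1/n$. Fix permutations that achieve this bound.

*The revenue.* A good bidder has nonnegative utility from the option $(i,A)$. Switching to another level saves her at most $Y$ and costs her at least $n\alpha(\nu-\nu_0)-3\Delta$ in value. By (1), she stays at level $i$ and pays $P+\lfloor Y\rfloor$. This price is at most $2n$, so the revenue is at least $P+\mathbb EY-1-2$. $\square$

### 3.2 Choosing the Marginals

Let $\Pi$ satisfy $\Pr[\Pi\ge z]=1/(1+z)$ for $z\ge0$, and put $\Pi_T:=\min\{\Pi,T\}$. The revenue curve of $\Pi_T$ is $\min\{1-q,Tq\}$. Thus $\Pi_T$ is regular, has monopoly revenue at most $1$, and has mean $\log(1+T)$.

Both instances take $n:=m-1$ and let $F$ be the law of $\Pi_T/T$. For $\alpha\le T/(1+T)$, direct integration gives
$$\nu=\frac{\log(1+T)}T,\qquad\alpha\nu_0=\frac{-\log(1-\alpha)-\alpha}T.\tag{2}$$
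Note that $\Delta\ge\sqrt n$, and that $\Delta/n\to0$ as $t/m\to0$.

*Proof of Theorem 1.2.* For part (a), put
$$T:=(n/\Delta)^{1/3},\qquad\alpha:=1/T,\qquad Y:=\Delta\,\Pi_T.$$
For large $T$, equation (2) gives $n\alpha\nu_0\le n\alpha^2/T=\Delta$ and $n\alpha\nu=\Delta T\log(1+T)$. Hence (1) holds, and Lemma 3.1 provides $D_1$ with
$$\mathrm{REV}(D_1)\ge n\nu+\Delta(\log T-3).$$
The total has its independent law, so Lemma 2.1 gives
$$\mathrm{BREV}_k(D_1)\le n\nu+\Delta(k+\sqrt k),\qquad\mathrm{SREV}_k(D_1)\le\frac{kn}T+k\Delta.$$
Both are smaller than $\mathrm{REV}(D_1)$ when $k+\sqrt k<\log T-3$. Since $\log T=(\frac16-o(1))\log(m/t)$ as $t/m\to0$, part (a) follows.

For part (b), let $T$ be a large constant and put
$$\alpha:=1-\frac1{\log T},\qquad r:=\frac{n\nu}3,\qquad Y:=r\,\Pi_{2.99}.$$
By (2), $\alpha\nu_0/\nu\le\log\log T/\log T$. Fix a small $\delta>0$. Taking $T$ large and then $t/m$ small, we satisfy (1) and obtain $D_2$ with
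$$\mathrm{REV}(D_2)\ge r(3+\log3.99-\delta).$$
The smaller of two totals is at most the smaller value of item $n+1$ plus the larger value of the other items. Therefore
$$\mathrm{BSPA}_2(D_2)\le r\int_0^{2.99}\frac{dz}{(1+z)^2}+n\nu+\sqrt{2n}\le r(3.75+\delta).$$
Finally, $\log3.99>1.38$ and $4.38/3.75>7/6$. $\square$

Part (a) gives the lower bound in Theorem 1.1 when $m/t$ is large. When $m/t$ is bounded, it follows from $\kappa(m,t)\ge2$.

## 4 A Matching Upper Bound

We now prove the upper bounds in Theorems 1.1 and 1.3. Fix $2\le t\le m$ and a $t$-wise independent $D$ with regular marginals. Put
$$K:=\Big(\frac{40m}{t-1}\Big)^2\ge1600,\qquad\eta:=\begin{cases}1&t\ge4,\\ m^{-2}&t\in\{2,3\}.\end{cases}$$

Let $a_j:=v_j(1/2)$ be the median of item $j$. We cap each item at a common distance $\tau$ above its median, and write
$$C_j:=\min\{V_j,a_j+\tau\},\qquad T_j:=V_j-C_j,\qquad q_j:=\Pr[T_j>0].$$
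Put $\mu:=\mathbb E\sum_jC_j$ and $X:=\sum_jC_j-\mu$. We will show that the second-price auction earns $\mu+\Omega(\eta\tau)$, while no menu earns much more than $\mu$.

### 4.1 Choosing the Caps

The caps should rarely bind, yet the capped total should fluctuate upward on the scale $\tau$. The next lemma achieves both. It is the only place where the cases $t\le3$ and $t\ge4$ differ.

**Lemma 4.1.** *For every $0<\lambda\le10^{-6}\eta^2$, there is $\tau\ge0$ such that*

*(a) $\sum_jq_j\le\lambda$ and $\sum_j\mathbb E(a_j-\tau-V_j)^+\le\tau$;*

*(b) $\mathbb E|X|\le3\tau/5$, and $\mathbb E\big[|X|\bigm|U_j\big]\le2\tau$ on the event $U_j\le q_j$;*

*(c) $\Pr[X\ge\eta\tau/2000]\ge\lambda/2$.*

*Proof.* Put $Y_j:=V_j-a_j$. Let $b\ge0$ be the least number with $\sum_j\Pr[|Y_j|>b]\le1/10$. Choose events $B_j$, each determined by $U_j$, such that
$$\{|Y_j|>b\}\subseteq B_j\subseteq\{|Y_j|\ge b\},\qquad\sum_j\beta_j=\frac1{10},\quad\text{where }\beta_j:=\Pr[B_j].$$
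Let $N$ count the events $B_j$ that occur.

Let $G_j$ be $Y_j$ clipped to $[-b,b]$. Since zero is a median, $|\mathbb EG_j|\le b/2$. Each term of $X_0:=\sum_j(G_j-\mathbb EG_j)$ thus has absolute value at most $3b/2$.

For $t\ge4$, let $\sigma$ be the standard deviation of $X_0$. For $t\le3$, put $\sigma:=2mb$, which bounds every partial sum of $X_0$ pointwise. In either case, after conditioning on at most two quantiles, the sum of the other terms of $X_0$ has second moment at most $\sigma^2$. Define
$$h:=\sum_j\mathbb E(-Y_j-b)^+,\qquad s:=\sigma+b+h,\qquad\tau:=\min\Big\{z\ge5s:\sum_j\Pr[Y_j>z]\le\lambda\Big\}.$$
Part (a) is immediate.

Write $C_j=a_j+G_j+O_j$. The overshoot $O_j$ vanishes outside $B_j$ and is at most $\tau$. Put $g_j:=\mathbb E|O_j|$ and $g:=\sum_jg_j$, so that $h\le g\le h+\tau/10$. We have
$$|X-X_0|\le\sum_j|O_j|+g.\tag{3}$$
Hence $\mathbb E|X|\le\sigma+2g\le3\tau/5$. Conditional on a value $U_j\le q_j$, the bound becomes $\sigma+3b/2+\tau+2g\le2\tau$. This proves (b). For (c), we distinguish two cases.

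*Case 1: $\tau>5s$.* Minimality gives $\sum_j\Pr[Y_j\ge\tau]\ge\lambda$. Choose events $A_j\subseteq\{Y_j\ge\tau\}\subseteq B_j$, each determined by $U_j$, whose probabilities sum to $\lambda$.

Conditional on $A_j$, some other $B_i$ occurs with probability at most $1/10$. The other terms of $X_0$ sum to less than $-2\sigma$ with probability at most $1/4$. If neither happens, then
$$X\ge\tau-\frac b2-2\sigma-\sum_i\mathbb EO_i\ge\frac{9\tau}{10}-2s\ge\frac\tau2.$$
These favorable events are disjoint for different $j$, and their probabilities sum to at least $\lambda/2$.

*Case 2: $\tau=5s$.* If $s=0$, then $X=0$ and (c) holds. Otherwise, we first show that
$$\mathbb E|X|\ge\eta s/100.\tag{4}$$
Put $\Phi:=\sum_j\operatorname{sign}(Y_j)\mathbf 1_{B_j}$. By pairwise independence, $\mathbb E[X\Phi]$ is a sum of one-item covariances, so
$$\mathbb E[X\Phi]\ge\sum_j\Big(b\beta_j+g_j-\Big(\frac b2+g_j\Big)\beta_j\Big)\ge0.05b+0.9g.$$
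For $t\le3$, the bounds $|\Phi|\le m$ and $s\le3mb+g$ now give (4).

For $t\ge4$, use $|\Phi|\le1+\binom N2$ instead. By (3), for $i\ne j$,
$$\mathbb E\big[|X|\mathbf 1_{B_i\cap B_j}\big]\le\beta_i\beta_j(\sigma+3b+2g)+\beta_ig_j+\beta_jg_i.$$
The sum over pairs is at most $(\sigma+3b+2g)/200+g/10$. Consequently,
$$\mathbb E|X|\ge0.035b+0.79g-0.005\sigma.\tag{5}$$
Four-wise independence also gives $\mathbb EX_0^4\le3\sigma^4+\frac94b^2\sigma^2\le4\sigma^2(\sigma+b)^2$. Hölder's inequality, in the form $\sigma^6\le(\mathbb E|X_0|)^2\,\mathbb EX_0^4$, then yields $\mathbb E|X_0|\ge(\sigma-b)/2$. By (3),
$$\mathbb E|X|\ge(\sigma-b)/2-2g.\tag{6}$$
Adding $30$ times (5) to (6) gives $31\,\mathbb E|X|\ge0.35s$, which proves (4).

Since $X$ has mean zero, (4) implies $\mathbb EX^+\ge\eta\tau/1000$. Also, $X^+\le|X_0|+h+\tau N$ and $\mathbb EN^2\le0.11$, so $\|X^+\|_2\le0.6\tau$. The Paley–Zygmund inequality gives
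$$\Pr[X\ge\eta\tau/2000]\ge(\eta/1200)^2\ge\lambda/2.\qquad\square$$

For the rest of the section, fix $\lambda$ and $\tau$ as in Lemma 4.1.

### 4.2 Finding a Type to Imitate

A bidder who imitates another type loses the items withheld from that type. We want her loss to be at most $K$ times the loss of the imitated type. Regularity gives this for all values away from the extremes, and it also controls the values above the cap.

**Lemma 4.2.** *For $0<\alpha\le1/2$, we have $v_j(\alpha)\le\alpha^{-2}v_j(1-\alpha)$. For $0<q\le q_j$,*
$$v_j(q)-a_j\le\frac{2\tau q_j}q,\qquad v_j(q/K)-v_j(q)\le(K-1)\big(v_j(q)+\tau\big).$$

*Proof.* The curve $R(q):=qv_j(q)$ is concave and nonnegative. Hence $R(1-\alpha)\ge\frac\alpha{1-\alpha}R(\alpha)$, which gives the first claim.

The function $\phi(s):=v_j(1/s)-a_j$ is concave, with $\phi(2)=0$ and $\phi(1/q_j)=\tau$. For $s:=1/q$, it follows that
$$\frac{\phi(Ks)-\phi(s)}{(K-1)s}\le\frac{\phi(s)}{s-2}\le\frac\tau{1/q_j-2}\le2\tau q_j.$$
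This gives the second claim. The third follows because $s\phi(s)/(s-2)\le\phi(s)+4\tau q_j\le v_j(q)+\tau$. $\square$

Extreme values are few, and limited independence nearly determines the law of a sparse pattern. The following form of this standard fact is proved in Appendix A.

**Lemma 4.3.** *Let $\xi$ and $\xi'$ be $d$-wise independent random vectors with the same marginals. Suppose that the expected number of coordinates differing from a default symbol $*$ is at most $d/20$. Then their laws are within total variation distance $2^{1-d}$.*

**Lemma 4.4.** *Suppose $q_j>0$. There is a coupling of $U$, conditioned on $U_j\le q_j/K$, with a copy $U'$, conditioned on $U'_j\le q_j$, such that $U'_j=KU_j$ and*
$$\mathbb E\,\Gamma\le K\tau,\qquad\text{where }\Gamma:=\sum_{i\ne j}(C_i-KC'_i)^+.$$
*Primes denote quantities evaluated at $U'$.*

*Proof.* Put $d:=t-1$ and $\alpha:=d/(40m)=K^{-1/2}$. For $i\ne j$, set $\xi_i:=*$ if $U_i\in[\alpha,1-\alpha]$, and $\xi_i:=U_i$ otherwise. Conditional on almost any value of $U_j$, the other quantiles are uniform and $d$-wise independent. By Lemma 4.3, we can couple the conditional laws at $U_j$ and $KU_j$ so that $\xi=\xi'$ except with probability $2^{1-d}$.

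Suppose $\xi=\xi'$. For each $i\ne j$, either $U_i=U'_i$ or both lie in $[\alpha,1-\alpha]$. Lemma 4.2 gives $V_i\le KV'_i$, so $C_i\le KC'_i$ and $\Gamma=0$.

In all cases, $\Gamma\le2m\tau+\sum_{i\ne j}(a_i-\tau-V'_i)^+$. Lemma 4.1(a) therefore gives
$$\mathbb E\,\Gamma\le2m\tau\,2^{1-d}+\tau\le(2m/d+1)\tau\le K\tau.\qquad\square$$

### 4.3 The Revenue Comparison

The imitated types are $K$ times more likely than the types who imitate them. This cancels the factor $K$ in Lemma 4.4, so the value withheld from the former covers nearly all the extra payment of the latter.

**Lemma 4.5.** $\mathrm{REV}(D)\le\mu+3\lambda\tau\log K$.

*Proof.* As in [Hua26], it suffices to consider menus that offer the grand bundle at a finite price $M$. Adding this option leaves each payment at least $\min\{p(v),M\}$, and we can let $M\to\infty$.

Write $y(v):=\mathbf 1-x(v)$, $\ell(v):=v\cdot y(v)$, and $w(v):=p(v)+\ell(v)$. The bidder minimizes price plus withheld value. Hence $w(V)\le\min\{S,M\}$, and
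$$w(v)\le w(v')+(v-v')\cdot y(v')\quad\text{for all }v,v'.\tag{7}$$

Put $Z_j:=U_j/q_j$, with $Z_j:=\infty$ if $q_j=0$, and let $Z:=\min_jZ_j$. A finite minimum is almost surely attained by a single item. We have $T_j=0$ when $Z_j\ge1$, and Lemma 4.2 gives $T_j\le2\tau/Z_j$. With Lemma 4.1, this yields, for $0<z\le1$,
$$\sum_j\mathbb E\big[T_j\mathbf 1_{Z_j>z}\big]\le2\lambda\tau\log\frac1z,\qquad\mathbb E\big[|X|\mathbf 1_{Z\le z}\big]\le2\lambda\tau z.\tag{8}$$

Define $W:=(w(V)-\mu)^+$ and $H:=\mathbb E[W\mathbf 1_{Z\le1/K}]$. Both $H$ and $\mathbb E[\ell(V)]$ are finite. Since $w(V)-\mu\le X+\sum_jT_j$ and $\mathbb EX=0$, equation (8) gives
$$\mathbb E[p(V)]\le\mu+\frac{2\lambda\tau}K+2\lambda\tau\log K+H-\mathbb E[\ell(V)].\tag{9}$$
It remains to compare $H$ with $\mathbb E[\ell(V)]$.

Fix $j$ with $q_j>0$ and use the coupling of Lemma 4.4. Let $E$ be the event $Z=Z_j$, and let $E'$ be the event $Z'=Z'_j$. For $i\ne j$,
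$$(V_i-V'_i)y'_i\le(K-1)V'_iy'_i+(C_i-KC'_i)^++T_i.$$
For item $j$, Lemma 4.2 gives $(V_j-V'_j)y'_j\le(K-1)V'_jy'_j+K\tau$.

We apply (7) on $E'$, and use $W\le|X|+\sum_iT_i$ outside $E'$. Together, these give
$$W\mathbf 1_E\le\big(W'+(K-1)\ell(V')\big)\mathbf 1_{E'}+K\tau+\Gamma+|X|+T_j(1-\mathbf 1_{E'})+\mathbf 1_E\sum_{i\ne j}T_i.\tag{10}$$

Under the coupling, $\mathbb E\,\Gamma\le K\tau$ and $\mathbb E|X|\le2\tau$. For the last two terms, condition on $Z_j=z$, so that $Z'_j=Kz$.

- By pairwise independence, $E'$ fails with probability at most $\lambda Kz$. Since $T_j\le2\tau/z$, the term $T_j(1-\mathbf 1_{E'})$ has expectation at most $2\lambda K\tau$.
- On $E$, every other $Z_i$ exceeds $z$. The last term thus has conditional expectation at most $2\lambda\tau\log(1/z)$. Averaging over $z\in(0,1/K)$ gives $2\lambda\tau(1+\log K)$.

The last five terms of (10) therefore have total expectation at most $3K\tau$.

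Take expectations in (10), multiply by $q_j/K$, and sum over $j$. The left sides sum to $H$. The vector $U'$ is conditioned on an event of probability $q_j$, so
$$H\le\frac1K\,\mathbb E\Big[\big(W+(K-1)\ell(V)\big)\mathbf 1_{Z\le1}\Big]+3\lambda\tau.$$
By (8), $\mathbb E[W\mathbf 1_{Z\le1}]\le H+2\lambda\tau(1+\log K)$. Rearranging and using $K\ge1600$ gives $H\le\mathbb E[\ell(V)]+4\lambda\tau$. Substituting this in (9) proves the lemma. $\square$

*Proof of the upper bounds in Theorems 1.1 and 1.3.* Take $\lambda:=10^{-6}\eta^2/\log K$. Lemma 4.5 gives
$$\mathrm{REV}(D)\le\mu+\eta\tau/4000.$$
Put $\theta:=\mu+\eta\tau/2000$. Since $S\ge\mu+X$, Lemma 4.1 gives $\Pr[S\ge\theta]\ge\lambda/2$ and $\mathbb E(\theta-S)^+\le\tau$. The largest of $r$ independent totals therefore satisfies
$$\mathbb E\big(\theta-\max_{i\le r}S_i\big)^+=\int_0^\infty\Pr[S<\theta-z]^r\,dz\le(1-\lambda/2)^{r-1}\tau.$$

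Split $2r$ bidders into two equal groups. The second-highest total is at least the smaller of the two group maxima. Hence
$$\mathrm{BSPA}_{2r}(D)\ge\theta-2(1-\lambda/2)^{r-1}\tau.$$
This is at least $\mathrm{REV}(D)$ once $r\ge1+(2/\lambda)\log(8000/\eta)$. The number of bidders is $O(\log(2m/t))$ for $t\ge4$, and $O(m^4\log^2m)$ for $t\in\{2,3\}$. $\square$

## 5 Polynomial Competition under Three-Wise Independence

We now prove the lower bound in Theorem 1.3. Most bidders will have nearly the same total value, and a small fraction will have a somewhat higher total. A menu that withholds a few cheap items can charge each higher type for her excess. The second-price auction collects this excess only when two such types appear.

**Lemma 5.1.** *There is $c>0$ such that, for every sufficiently large even $m$, some three-wise independent $D$ with marginals uniform on $[0,1]$ satisfies $\mathrm{BSPA}_k(D)<\mathrm{REV}(D)$ for all $2\le k\le c(m/\log m)^{1/4}$.*

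*Proof.* Put
$$n:=m/2,\qquad L:=\lceil\log_2m\rceil,\qquad g:=100L,\qquad d:=\lfloor\sqrt{gm}/50\rfloor.$$

**The Binary Digits.** Write $V_j=\sum_{i\ge1}2^{-i}b_{ij}$. The digit vectors $b_i\in\{0,1\}^m$ are independent, and each is uniform given its weight $n+\xi_i$. We require
$$\mathbb E\xi_i=0,\qquad\mathbb E\xi_i^2=m/4,\qquad\mathbb E\xi_i^3=0.\tag{11}$$
The weight then has the first three moments of a binomial variable, so any three bits of $b_i$ are independent and unbiased. Thus the values are three-wise independent and uniform. Their total is $S=n+\sum_i2^{-i}\xi_i$.

For $i\ge2$, let $\xi_i=\pm n$ with probability $1/(2m)$ each, and $\xi_i=0$ otherwise. Let $\xi_1$ take values in $\{d,-g,n,-n\}$. Together with total mass one, (11) determines its four weights. We must check that they are positive.

The cubics
$$(n^2-z^2)(z+g),\qquad(n^2-z^2)(d-z),\qquad(n\pm z)(z+g)(z-d)$$
are each positive at one of the four points and zero at the others. By (11), their expectations are
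$$g(n^2-m/4),\qquad d(n^2-m/4),\qquad n(m/4-gd)\mp(d-g)m/4.$$
All are positive for large $m$, because $gd=o(m)$. The first also shows that $\rho:=\Pr[\xi_1=d]$ satisfies
$$\rho(d+g)=g\,\frac{n^2-m/4}{n^2-d^2}=g+o(1).\tag{12}$$

Call a draw *exceptional* if $|\xi_i|=n$ for some $i\le L$. By (11), this has probability at most $L/m$. Call any other draw *ordinary* if $\xi_1=-g$, and *high* if $\xi_1=d$. The digits after the first $L$ change $S-n$ by at most $1/2$. An ordinary total is therefore within $1/2$ of $n-g/2$, and a high total is within $1/2$ of $n+d/2$.

**A Short List of Cheap Sets.** Choose an integer $h\le L$ with $16d\le2^{-h}m<32d$. Call an item *cheap* if its first $h$ digits are zero.

In an ordinary draw, the cheap items form the intersection of $h$ independent uniform subsets of fixed sizes at least $m/2$. Their indicators are negatively associated, so the Chernoff bound applies [DR98]. There are at least $8d$ cheap items except with probability $e^{-2d}$. Call such an ordinary draw *good*.

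Apply Lemma 2.2 to the law of the first $L$ digit vectors, conditional on a good ordinary draw, preserving all three-item marginals. Replace this conditional law by the result, which has at most $2m^6$ support points. Leave the other draws and the later digits unchanged.

The resulting distribution $D$ is still three-wise independent with uniform marginals. The probabilities of the classes and the bounds on their totals are also unchanged. For each new support point, put one set of $8d$ cheap items on a list. Every good ordinary bidder values some listed set at no more than
$$8d\cdot2^{-h}\le256d^2/m\le g/9.$$

The first digit vector of a high bidder is uniform among vectors of weight $n+d$. By Hoeffding's inequality, it has at least $2d$ ones in every listed set, except with probability $2m^6e^{-d}$. She then values every listed set at $d$ or more.

**Comparing the Revenues.** Offer the complement of each listed set at price $P_0$, and the grand bundle at price $P_1$, where
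$$P_0:=n-\frac g2-\frac12-\frac g9,\qquad P_1:=n+\frac d2-\frac12.$$
A good ordinary bidder can afford an option, so she pays at least $P_0$. Since $P_1-P_0<d$, a high bidder who values every listed set at $d$ or more buys the grand bundle. The remaining draws have probability at most $(L+o(1))/m$, and both prices are below $m$. By (12),
$$\mathrm{REV}(D)\ge P_0+\rho\,\frac{d+g}2-L-o(1)\ge n-\frac g8.$$

Now consider $k$ bidders. The second-highest total exceeds $n-g/2+1/2$ only if two bidders are not ordinary. It exceeds $n+d/2+1/2$ only if two are exceptional. Thus
$$\mathrm{BSPA}_k(D)\le n-\frac g2+\frac12+\binom k2\Big[\Big(\rho+\frac Lm\Big)^2d+\Big(\frac Lm\Big)^2m\Big].$$
The last term is $O(k^2g^2/d)$. It is at most $g/4$ when $k^2$ is below a small constant multiple of $d/g=\Theta(\sqrt{m/\log m})$. For such $k$, we have $\mathrm{BSPA}_k(D)<n-g/8$. $\square$

For odd $m$, add an item of value zero. Three-wise independence implies pairwise independence, so this completes the proof of Theorem 1.3.

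## 6 Conclusion and Discussion

For regular items, the grand-bundle second-price auction has constant competition complexity exactly when the order of independence is linear in $m$. The complexity is $\Theta(\log(2m/t))$ for $t\ge4$ and polynomial in $m$ for $t\in\{2,3\}$.

Three questions remain open. Our bounds do not determine the polynomial exponents for $t=2$ and $t=3$. The constant in our logarithmic upper bound is large, and we have not tried to optimize it. Finally, we show that two bidders fail when $t$ is a small constant fraction of $m$, but we do not know whether they suffice when $t$ is close to $m$.

## Appendix A: Sparse Patterns

We approximate any test function by a sum of terms that each involve fewer than $d$ coordinates.

*Proof of Lemma 4.3.* Let $f$ be measurable with values in $[0,1]$. For a set $B$ of coordinates, let $\xi^B$ agree with $\xi$ on $B$ and equal $*$ elsewhere. Define
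$$f_A(\xi):=\sum_{B\subseteq A}(-1)^{|A\setminus B|}f(\xi^B).$$
Möbius inversion gives $f=\sum_Af_A$. Each $f_A$ depends only on the coordinates in $A$ and is bounded by $2^{|A|}$ in absolute value. It vanishes if any of those coordinates equals $*$.

Put $\bar f:=\sum_{|A|<d}f_A$. Its expectation is the same under both laws. Let $N$ count the coordinates different from $*$. If $N<d$, then $f=\bar f$. If $N\ge d$, the inequality $\binom Ni\le\binom Nd\binom di$ for $i\le d$ gives
$$|f-\bar f|\le1+\sum_{i<d}2^i\binom Ni\le3^d\binom Nd.$$
Under either law, $d$-wise independence gives $\mathbb E\binom Nd\le(d/20)^d/d!\le(e/20)^d$. The two expectations of $f$ therefore differ by at most $2(3e/20)^d\le2^{1-d}$. $\square$
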